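# What Stiffness Costs: Approximating and Learning Well-Conditioned Flows with Neural ODEs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, what stiffness costs when an ODE in fixed dimension $d$ is represented or learned by a neural ODE. We assume that the flow is Lipschitz in the initial state, and that the length of a trajectory inside any cube is at most a constant times the side of the cube. Neither assumption limits the stiffness factor $\kappa$. They cover convex gradient flows and the Robertson and Davis–Skodje systems. We construct a randomized autonomous production–rate network on $\mathbb R^{\max(d,3)}$ with $\widetilde O(\varepsilon^{-d})$ weights. From each initial state, with high probability, it stays within $\varepsilon$ of the true solution over the whole time interval. Neither its size nor the number of explicit Euler steps needed to integrate it depends on $\kappa$. From $n$ independent noisy snapshots with any distribution, such a network can be learned with mean squared error $\widetilde O(n^{-2/(d+2)})$, the minimax rate for nonstiff systems. Uniform accuracy on a cube of initial states costs $\widetilde\Theta(\varepsilon^{-d}\log\log\kappa)$ bits and $\widetilde\Theta(\varepsilon^{-d-2}\log\log\kappa)$ adaptively chosen experiments, and a polynomial-time algorithm attains these bounds. Any design fixed in advance needs at least order $\log\kappa$ experiments. Our procedures do not use gradient descent.

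## 1 INTRODUCTION

A neural ODE (Chen et al., 2018) models an unknown system $u'=f(u)$ by

$$\frac{du}{dt}=f_\theta(u),\qquad u(0)=x,\tag{1}$$

where $f_\theta$ is a neural network. Such models often fail when the system is stiff (Kim et al., 2021). Fronk & Petzold (2025) showed that A-stable solvers suppress the sensitivities to fast rates. Chuharski et al. (2027) distinguish this *sensitivity barrier* from a *representation barrier*: the network must express rates that differ by many orders of magnitude. They propose a production–rate architecture with a logarithmic rate output and analyze its training for scalar decay. They also show that one exact trajectory can leave a fast eigenvalue undetermined.

These results leave open whether the barriers belong to the problem or to the methods. As a nonlinear system becomes stiffer, how much larger must the network be, and how much more data does it need?

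The usual analysis approximates $f$ and then applies Grönwall's inequality. Its constants grow with the stiffness factor $\kappa$, essentially the Lipschitz constant of $f$ times the horizon. This happens even for contractive systems, because $f$ itself becomes harder to approximate. For Robertson's system on $[0,10^{12}]$, $\kappa$ exceeds $10^{20}$.

We approximate the trajectories directly, and we divide them by distance traveled instead of by elapsed time. We assume that the flow is Lipschitz in the initial state and that trajectories have bounded length in every cube, relative to its side. A short argument then shows that a trajectory cannot make a large, quick excursion and return to its starting point. Its transients can therefore be found by bisection in logarithmic time. A hierarchy of random hubs merges all trajectories into one small graph, which we realize as an autonomous production–rate ODE.

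Under these two assumptions, and in fixed dimension, we make three contributions.

1. **Representation.** A randomized network with $\widetilde O(\varepsilon^{-d})$ weights follows each trajectory within $\varepsilon$ with high probability, however stiff the system is. The state is padded to three coordinates when $d<3$ (Theorem 1).
2. **Learning from random snapshots.** The minimax mean squared prediction error is $n^{-2/(d+2)}$ up to logarithms of $n$, with no dependence on $\kappa$ (Theorem 2).
3. **Uniform accuracy.** Accuracy at all times and initial states costs a factor $\log\log\kappa$, both in bits and in adaptive experiments. Fixed sampling grids, including logarithmic ones, need order $\log\kappa$ observations (Theorem 3).

The lower bounds are for a full cube of initial states. Tildes hide powers of $\log(1/\varepsilon)$ or $\log n$ and, in the count of experiments, one factor of $\log\log\log\kappa$.

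## 2 RELATED WORK

Methods for stiff neural ODEs include output scaling (Kim et al., 2021) and production–rate networks trained by collocation (Chuharski et al., 2027). Caldana & Hesthaven (2025) and Standridge et al. (2026) learn changes of time that allow explicit integration. Theorem 1 proves that such a surrogate exists throughout our class, with size and step count independent of stiffness. The distinction between stiffness and conditioning is classical; see Brugnano et al. (2011).

Approximation rates that are uniform in a small parameter are known for solutions of linear two-point boundary value problems (Opschoor et al., 2024; Rohner et al., 2026). Serino et al. (2024) prove universal approximation for fast–slow systems. The closest statistical result is due to Schötz (2024). For Lipschitz fields he obtains squared error of order $n^{-2/(d+2)}$ for the flow over one fixed time step, and he uses it to estimate $f$. His constants depend on the Lipschitz constant of $f$. We obtain this exponent for all times at once and remove that dependence. We know of no earlier matching bounds of this kind for nonlinear stiff flows.

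Our proofs borrow several ideas. Quantizing states instead of time is due to Kofman & Junco (2001). Finite models of incrementally stable systems, with a fixed time step, appear in Pola et al. (2008). Sampling hubs to hit long paths comes from graph algorithms (Ullman & Yannakakis, 1991). Production–decay fields with piecewise constant targets go back to Glass & Kauffman (1973), and chaining attracting regions is the funnel method of Burridge et al. (1999).

## 3 METHOD

### 3.1 SYSTEMS AND PARAMETERIZATION

Throughout, $|\cdot|$ is the maximum norm and cubes are axis-parallel. Fix a compact set $K\subset[1,2]^d$, a horizon $T>0$, and constants $M,L\ge1$. Consider Lipschitz fields $f$ on $K$ whose solutions stay in $K$, and write $S_t$ for the flow. The stiffness factor is

$$\kappa(f)=T\max\{\sup\nolimits_K|f|,\ \operatorname{Lip}f\}.$$

Let $\mathcal F$ be the class of all such fields with the following two properties.

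**(C) Conditioning.** $|S_tx-S_ty|\le M|x-y|$ for all $x,y\in K$ and $0\le t\le T$.

**(V) Variation.** For every $x\in K$ and every cube $Q$ of side $\ell$,
$$\int_0^T|f(S_tx)|\,\mathbf 1\{S_tx\in Q\}\,dt\le L\ell .$$

The class $\mathcal F$ places no bound on stiffness. We write $\mathcal F_\kappa$ for its members with $\kappa(f)\le\kappa$. Condition (V) holds with $L=dm$ if every coordinate of every trajectory has at most $m$ monotone pieces.

Our model is the damping form of the StiffNet of Chuharski et al. (2027),

$$f_\theta(u)=\rho\sinh\big(\alpha_\theta(u)\big)-\rho\exp\big(\beta_\theta(u)\big)\,u,\qquad u\in\mathbb R^{d'},\quad d'=\max(d,3).\tag{2}$$

Here $\alpha_\theta\in\mathbb R^{d'}$ and $\beta_\theta\in\mathbb R$ are the outputs of one network. Unlike the original, our version uses a ReLU network with skip connections, has no input transformations or output caps, and takes its scale $\rho$ from the construction. When $d<3$, states are padded with ones. We write $\widehat S_t$ for the flow of (2).

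### 3.2 TRAINING

An *experiment* at $(x,t)\in K\times[0,T]$ returns $S_tx$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$ is fixed. Training first produces a graph and then converts it into a network.

Let $Z\subset K$ be a fine net. A *timed forest* is a finite acyclic graph whose vertices have positions $p_v\in Z$. Each vertex is either a sink or has one successor $v^+$ and a holding time $\tau_v\in(0,T]$. Each $z\in Z$ has an entry vertex.

To predict from $x$, start at the entry vertex $v_0$ of the nearest point of $Z$, with a fixed rule for ties, and follow successors $v_1,v_2,\dots$. Put $T_j=\sum_{i<j}\tau_{v_i}$. The prediction at time $t$ is $p_{v_j}$ for the first $j$ with $t\le T_{j+1}$.

The forest is *$\varepsilon$-accurate* for $f$ if its edges have length at most $2\varepsilon$ and, for every $x\in K$, the path has duration at least $T$ and

$$|p_{v_j}-S_tx|\le\varepsilon\qquad\text{for all }t\in[T_j,T_{j+1}]\cap[0,T].\tag{3}$$

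Storing a separate path for every net point takes order $\varepsilon^{-d-1}$ vertices. Rounding to the net after every step accumulates order $1/\varepsilon$ errors, and the standard remedy is a net of size $\varepsilon^{-2d}$. We use $O(\log(1/\varepsilon))$ levels of hubs to avoid both losses. A trajectory from a hub is traced until it passes near a hub of the next level, where it is handed over. Each level has about half as many hubs as the previous one, and its tracks are about twice as long.

### 3.3 ANALYSIS

Constants $c,C>0$ depend only on $d,M,L$, and also on $\sigma$ in statements about experiments. We take $\varepsilon$ smaller than such a constant and $\delta\in(0,1/2)$. Put

$$N_\varepsilon=C\varepsilon^{-d}\log^{d+2}(1/\varepsilon).$$

**Theorem 1 (Representation).** *For every $f\in\mathcal F$ there is a random network (2) with at most $N_\varepsilon+C\log^2(1/\delta)$ nonzero weights and the following properties.*

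*(a) For each $x\in K$, with probability at least $1-\delta$,*
$$\sup_{0\le t\le T}|\widehat S_tx-S_tx|\le\varepsilon .$$

*(b) On the same event, the same bound holds for the explicit Euler polygon with steps $\Delta t=h/(\rho e^{\beta_\theta(u)})$, for an $h$ independent of $f$. It reaches time $T$ in at most $(\varepsilon\delta)^{-C}$ steps.*

*(c) If $f\in\mathcal F_\kappa$ with $\kappa\ge3$, the output weights are at most $C\log(\kappa/(\varepsilon\delta))$ in magnitude. All other weights are bounded independently of $f$.*

By Fubini's theorem, for any distribution of initial states, one deterministic network is accurate on a set of probability $1-\delta$. The same holds for all points of any finite set, if $\delta$ is small enough.

**Theorem 2 (Random snapshots).** *Suppose $n$ experiments are made at independent points drawn from an unknown distribution $\nu$ on $K\times[0,T]$. For $n\ge C$, there is a randomized estimator of the form (2) such that*

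$$\sup_\nu\ \sup_{f\in\mathcal F}\ \mathbb E\int|\widehat S_tx-S_tx|^2\,d\nu(x,t)\le C\,n^{-2/(d+2)}\log^3n .$$

*If $K=[1,2]^d$ and $M\ge2$, every estimator has worst-case risk at least $c\,n^{-2/(d+2)}$, even over the nonstiff class $\mathcal F_1$.*

The distribution $\nu$ may spread its times over any number of decades. Stiffness enters only when we require accuracy at every time.

**Theorem 3 (Uniform accuracy).** *Let $\kappa\ge3$ and $\Lambda=\log(1/\varepsilon)+\log\log\kappa$.*

*(a) Every $f\in\mathcal F_\kappa$ has an $\varepsilon$-accurate forest that can be encoded in $CN_\varepsilon\Lambda$ bits.*

*(b) An algorithm that knows $K,T,M,L,\sigma,\kappa$ finds such a forest with probability at least $3/4$, using at most*
$$C\varepsilon^{-d-2}\log^{d+4}(1/\varepsilon)\,\Lambda\log(\Lambda/\varepsilon)$$
*adaptively chosen experiments. Its number of arithmetic operations is polynomial in this bound. The forest converts into a network as in Theorem 1, with error $C\varepsilon$.*

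*Now let $K=[1,2]^d$ and $M\ge2$.*

*(c) Any encoding of the flows of $\mathcal F_\kappa$ to uniform accuracy $\varepsilon$ needs $c\,\varepsilon^{-d}\Lambda/\log(1/\varepsilon)$ bits. Any algorithm reaching this accuracy with probability $3/4$ needs $c\,\varepsilon^{-d-2}\Lambda/\log(1/\varepsilon)$ experiments. Both bounds hold even if accuracy is required only from a certain finite set of initial states.*

*(d) If the experiments are fixed in advance, such an algorithm needs at least $c\log\kappa$ of them.*

By (c), no architecture with polylogarithmically many bits per weight can lower the exponent $d$ in Theorem 1.

Uniform accuracy also identifies fast rates, provided the flow is uniformly close to its linearization at an equilibrium.

**Corollary 1 (Fast modes).** *Let $K=[1,2]^d$ and $f\in\mathcal F$. Suppose that $x_*$ is a known equilibrium whose Jacobian $J_*$ has real eigenvalues $-a_i$, with $0\le a_1\le\dots\le a_d$, and that*

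$$|S_tx-x_*-e^{tJ_*}(x-x_*)|\le M|x-x_*|^2\qquad(x\in K,\ 0\le t\le T).\tag{4}$$

*Then an $\varepsilon$-accurate forest determines every $a_i\ge1/T$ to relative error $C\varepsilon^{1/(2d)}$.*

Full proofs are in Appendices B–D.

## 4 BENCHMARK SYSTEMS

We verify the hypotheses analytically. States are translated into $[1,2]^d$.

**Proposition 1.** *Conditions (C) and (V) hold for every horizon $T$ with the following constants.*

| System | $K$ | $M$ | $L$ |
|---|---|---|---|
| Robertson, standard rate constants | concentration simplex ($d=2$) | $1.003$ | $4$ |
| Davis–Skodje, any fast rate $\gamma\ge1$ | unit square | $2$ | $3$ |
| $x'=-x,\ y'=(a-1)x-ay$, any $a>1$ | unit square | $1$ | $3$ |
| $u'=-\nabla\varphi$, $\varphi$ convex, $\nabla\varphi$ Lipschitz | any compact forward-invariant set | $\sqrt d$ | $C(d)$ |

*The second and third systems also satisfy (4).*

Robertson's system on $[0,10^{12}]$ has $\kappa=1.2\times10^{20}$, so $\log\log\kappa<4$. The third system is the identification counterexample of Chuharski et al. (2027). Their single trajectory carries no information about $a$. With chosen initial states, Theorem 3 and Corollary 1 recover $a$ at a cost doubly logarithmic in its upper bound, up to the stated factors.

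## 5 DISCUSSION

For well-conditioned flows of bounded variation in the sense of (V), stiffness need not increase the size of a neural ODE, its explicit step count, or its statistical rate. The time scales can be stored entirely in the output weights, as logarithms.

Neither hypothesis can simply be dropped from Theorem 2. Without (C), the field $(-a(x_2)x_1,0)$ can take independent values at arbitrarily many $x_2$. Without (V), a fast planar rotation can come close to any prescribed phases at arbitrarily many rationally independent times. In either case, a uniform design on enough such points leaves constant risk.

**Limitations.** We prove no convergence result for gradient descent or collocation, and we do not claim that the estimator of Theorem 2 is efficient. The data must come from many initial states. The bounds are exponential in $d$, and the constants are not optimized. The forest is accurate for every initial state, but a given network may fail on a small set of them. The network's vector field and Jacobian need not resemble those of $f$; Corollary 1 reads the rates from predicted trajectories. Finally, relaxation oscillators such as Van der Pol become ill-conditioned as they become stiff, so our bounds are not uniform for them.

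# APPENDIX

## A PROBLEMS

We prove Proposition 1.

### A.1 ROBERTSON

With $y_2=1-y_1-y_3$ and $(k_1,k_2,k_3)=(0.04,\,3\times10^7,\,10^4)$, the system is

$$y_1'=-k_1y_1+k_3y_2y_3,\qquad y_3'=k_2y_2^2 .$$

The rows of its Jacobian are $(-k_1-k_3y_3,\ k_3(y_2-y_3))$ and $(-2k_2y_2,\ -2k_2y_2)$. The logarithmic maximum norm is therefore $\mu=(k_3(y_2-2y_3)-k_1)_+$. Where $\mu>0$ we have $y_2>2y_3+k_1/k_3$, so

$$\mu\le k_3y_2=\frac{k_3}{k_2}\frac{y_3'}{y_2}\le\frac{k_3}{k_2}\,\frac{y_3'}{2y_3+k_1/k_3}.$$

Hence $\int_0^\infty\mu\,dt\le\frac{k_3}{2k_2}\log(1+2k_3/k_1)<0.0022$. Since $K$ is convex, (C) holds with $M=1.003$.

The coordinate $y_3$ is nondecreasing. Put $w=y_1'$. Substituting $y_2=(w+k_1(1-y_3))/(k_1+k_3y_3)$ into $w'=-(k_1+k_3y_3)w+k_3(y_2-y_3)y_3'$ gives

$$w'=b(t)\,w+k_3y_3'\left(\frac{k_1(1-y_3)}{k_1+k_3y_3}-y_3\right)$$

for a continuous function $b$. The bracket is nonincreasing in time. Thus $e^{-\int b}w$ first rises and then falls, and $w$ changes sign at most twice. The two coordinates have at most four monotone pieces in total, so $L=4$.

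### A.2 DAVIS–SKODJE AND THE LINEAR FAMILY

The Davis–Skodje flow is

$$y_1=x_1e^{-t},\qquad y_2=\frac{y_1}{1+y_1}+\Big(x_2-\frac{x_1}{1+x_1}\Big)e^{-\gamma t}.$$

It preserves the unit square, and its partial derivatives in $x$ have magnitude at most one, so $M=2$. Both $y_1$ and $y_2-y_1/(1+y_1)$ are monotone. Within a cube of side $\ell$ they vary by at most $\ell$ and $2\ell$, so $L=3$. The nonlinear part of the flow is the difference of two terms in $[0,x_1^2]$, which gives (4).

For the linear family, $x$ and $y-x$ are monotone, so again $L=3$. The flow matrix is nonnegative with row sums $e^{-t}$, so $M=1$. The left side of (4) vanishes.

### A.3 CONVEX GRADIENT FLOWS

These flows are nonexpansive in the Euclidean norm, so $M=\sqrt d$. Their trajectories are *self-contracted*: $\|u(t_2)-u(t_3)\|_2\le\|u(t_1)-u(t_3)\|_2$ for $t_1\le t_2\le t_3$. A self-contracted curve has length at most $C(d)$ times its diameter (Manselli & Pucci, 1991; Daniilidis et al., 2015). The arc between the first and last visits to a cube of side $\ell$ has Euclidean diameter at most $2\sqrt d\,\ell$, which gives (V). ∎

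## B CONSTRUCTING THE FOREST

### B.1 TWO CONSEQUENCES OF THE HYPOTHESES

Put $k_0=\lfloor5L\rfloor+1$.

**Lemma 1.** *Let $f\in\mathcal F$ and $x\in K$.*

*(a) For $0<t'\le t\le T$, $\ |S_tx-S_{t'}x|\le ML\log(t/t')$.*

*(b) For $0\le t\le T/k_0$, $\ \max_{s\le t}|S_sx-x|\le4k_0M\,|S_tx-x|$.*

*Proof.* (a) Let $s\le t$. Apply (C) over time $t-s$ to $S_sx$ and $S_{s+h}x$, and let $h\downarrow0$. This gives $|f(S_tx)|\le M|f(S_sx)|$. By (V), the whole trajectory has length at most $L$. Integrating over $s\in[0,t]$ gives $t|f(S_tx)|\le ML$, and a second integration proves (a).

(b) Write $D$ for the maximum and $\Delta=|S_tx-x|$. Suppose $D>4k_0M\Delta$. By (C), shifting time by $t$ moves the trajectory by at most $M\Delta$. Thus

$$|S_{jt+s}x-S_sx|\le k_0M\Delta<D/4\qquad(0\le j<k_0,\ 0\le s\le t).$$

Each of the $k_0$ windows $[jt,(j+1)t]$ therefore contributes length at least $D/2$. All of them lie in the cube of side $5D/2$ centered at $x$. Then (V) gives $k_0\le5L$, a contradiction. ∎

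### B.2 TRACING ONE TRAJECTORY

Let $\eta>0$ be small and $f\in\mathcal F_\kappa$. Choose $Z$ with one point of $K$ in each cube of a mesh of size $\eta$ that meets $K$. Then $|Z|\le C\eta^{-d}$.

Let $\mathcal T$ consist of $0$ and the times $T(1+\eta/(ML))^{-j}$ for $j=0,1,\dots$, down to the first that is at most $\eta T/\kappa$. By Lemma 1(a) and $|f|\le\kappa/T$, every trajectory moves at most $\eta$ between consecutive times of $\mathcal T$. The gaps lie between $c\eta^2T/\kappa$ and $T/(2k_0)$, and

$$\log|\mathcal T|\le C\big(\log(1/\eta)+\log\log\kappa\big).\tag{5}$$

Suppose we can request values $\widehat y(z,t)$, for $z\in Z$ and $t\in\mathcal T$, with $|\widehat y(z,t)-S_tz|\le\eta$. Put $A=24k_0M+3$ and $B=2AL+2k_0+1$.

**Lemma 2.** *For each $z\in Z$ one can generate times $0=t_0<\dots<t_m=T$ in $\mathcal T$ and points $p_0=z,p_1,\dots,p_{m-1}$ in $Z$, using $O(\log|\mathcal T|)$ requests per step, such that:*

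*(i) $|S_tz-p_i|\le A\eta$ for $t\in[t_i,t_{i+1}]$;*

*(ii) no point occurs more than $B$ times among the $p_i$, and $m\le L/\eta+2k_0+1$.*

*Proof.* Given $t_i<T$, let $t^*$ be the largest time of $\mathcal T$ not exceeding $t_i+T/k_0$. Put $g(t)=|\widehat y(z,t)-\widehat y(z,t_i)|$.

If $g(t^*)<3\eta$, set $t_{i+1}=t^*$. Such a step either ends at $T$ or lasts at least $T/(2k_0)$, so there are at most $2k_0+1$ of them.

Otherwise, bisect the indices of $\mathcal T\cap[t_i,t^*]$, keeping $g<3\eta$ at the left endpoint and $g\ge3\eta$ at the right. This needs no monotonicity. It ends at two consecutive times, and we take the later one as $t_{i+1}$. The true displacement of such a step is at least $\eta$.

In both cases $|S_{t_{i+1}}z-S_{t_i}z|\le6\eta$. By Lemma 1(b), the whole arc stays within $24k_0M\eta$ of $S_{t_i}z$. For $i\ge1$, let $p_i$ be a point of $Z$ nearest to $\widehat y(z,t_i)$. Then $|p_i-S_{t_i}z|\le3\eta$, which proves (i).

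Steps of the second kind have length at least $\eta$, so there are at most $L/\eta$ of them. Those with a given $p_i$ lie in one cube of side $2A\eta$, so (V) allows at most $2AL$. This proves (ii). ∎

### B.3 MERGING TRAJECTORIES

**Lemma 3.** *Take $\eta=c\varepsilon/\log(1/\varepsilon)$. There is a randomized procedure that, with probability at least $7/8$, builds an $\varepsilon$-accurate forest with at most $N_\varepsilon$ vertices from at most $CN_\varepsilon\Lambda$ requests. Its holding times are differences of times in $\mathcal T$.*

*Proof.* Let $J$ be the least integer with $2^J\ge L/\eta+2k_0+1$. Put $H_0=Z$ and $H_J=\emptyset$. For $1\le j<J$, let the hub set $H_j$ consist of

$$\big\lceil2^{-j}B|Z|\log(8J|Z|)\big\rceil$$

independent uniform draws from $Z$.

If the sequence of $z$ in Lemma 2 has $m>2^j$, then $p_1,\dots,p_{2^j}$ include at least $2^j/B$ distinct points. The set $H_j$ misses all of them with probability at most $1/(8J|Z|)$. With probability at least $7/8$, there is no miss for any $z$ and $j$. We work on this event.

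For $0\le j<J$ and $z\in H_j$, trace from $z$ until the first index $i^*\in[1,m-1]$ with $p_{i^*}\in H_{j+1}$. If there is none, put $i^*=m$. In either case $i^*\le2^{j+1}$.

Create vertices $(j,z,i)$ for $0\le i<i^*$, with positions $p_i$ and holding times $t_{i+1}-t_i$, and link them in order. If $i^*<m$, the successor of the last one is $(j+1,p_{i^*},0)$. Otherwise it is a new sink at the same position. The entry vertex of $z$ is $(0,z,0)$.

This graph is acyclic, and its edges have length at most $2A\eta$. Every path from an entry vertex ends with a complete track of duration $T$. The number of vertices is at most

$$\sum_{j<J}|H_j|(2^{j+1}+1)\le C\eta^{-d}\log^2(1/\eta)\le N_\varepsilon .$$

The number of requests follows from (5).

It remains to prove (3). Suppose that by time $t\le T$ the path from $x$ has passed hubs $z_0,\dots,z_j$, at times $0=s_0<\dots<s_j$. Lemma 2 gives $|z_{l+1}-S_{s_{l+1}-s_l}z_l|\le A\eta$. Applying (C) once, over the whole remaining time, gives

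$$|S_{t-s_{l+1}}z_{l+1}-S_{t-s_l}z_l|\le MA\eta .$$

The errors therefore add without compounding. Also $|S_tz_0-S_tx|\le M\eta$, and the current position is within $A\eta$ of $S_{t-s_j}z_j$. The total error is at most $(J+1)MA\eta\le\varepsilon$. ∎

Using exact values $\widehat y(z,t)=S_tz$ shows that every $f\in\mathcal F$ has such a forest.

## C ARCHITECTURE DETAILS

Theorem 1 follows from Lemma 3 and the next lemma, after dividing $\varepsilon$ by a constant.

**Lemma 4.** *Suppose a forest on the net $Z$ has at most $N_\varepsilon$ vertices and is $\varepsilon$-accurate for some $f\in\mathcal F$. From the forest one can construct a random network (2) with $O(N_\varepsilon+\log^2(1/\delta))$ weights that satisfies (a) and (b) of Theorem 1 with error $C\varepsilon$. Its output weights are at most $C\log(T/(\varepsilon\delta\min_v\tau_v))$, and its other weights are bounded independently of $f$. All rollouts from $K$ stay in $[0,3]^{d'}$.*

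The proof places a thin tube around each edge. The field carries the state through successive tubes and slows down in the middle of each for the required holding time.

### C.1 GENERAL POSITION

Replace each position $p_v$ by an independent uniform point $q_v$ of $p_v+[-\varepsilon,\varepsilon]^{d'}$. Take a uniformly shifted grid of mesh $\varepsilon$ in $\mathbb R^{d'}$. For each cell $Q$ within $\varepsilon$ of $Z$, choose $z_Q\in Z$ within $\varepsilon$ of $Q$. Add a *leaf* vertex, also called $Q$, whose successor is the entry vertex of $z_Q$. Its position $q_Q$ is uniform in the concentric cube of half the side.

There are now at most $N'=CN_\varepsilon$ vertices. For the analysis, treat the initial state as one more vertex, with $q_x=x$ and with the leaf of its cell as successor. Every edge $I_v=[q_v,q_{v^+}]$ has length at most $C\varepsilon$.

Put $\zeta=c(\delta\varepsilon/N'^4)^3$. With probability at least $1-\delta$, the point $x$ is at distance at least $\zeta$ from the boundary of its cell, and any set of at most four distinct vertices satisfies

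$$\Big|\sum c_iq_{v_i}\Big|\ge\zeta\sum|c_i|\qquad\text{whenever }\sum c_i=0 .\tag{6}$$

The first claim fails with probability at most $2d'\zeta/\varepsilon$. For the second, reveal the points in order, with $x$ first if it is present. Since $d'\ge3$, the earlier points lie in a hyperplane. The next point is within $\zeta_1$ of that hyperplane with probability at most $C\zeta_1/\varepsilon$. Take $\zeta_1=c\delta\varepsilon/N'^4$ and a union bound. The singular values of the matrix of differences are then at most $C$ and have product at least $\zeta_1^3$. This gives (6).

If (6) fails for a set that does not contain $x$, we output $\alpha_\theta=\beta_\theta=0$. Otherwise we use the network below. We analyze its rollout on the good event.

Put $r=\zeta/500$ and $D_v(u)=\operatorname{dist}(u,I_v)$. Let $a_v$ be the affine function that equals $1$ at $q_v$ and $0$ at $q_{v^+}$, and depends only on a coordinate in which these points differ most. By (6), its Lipschitz constant is at most $1/(2\zeta)$.

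Suppose $v\ne v'$ and $D_v(u),D_{v'}(u)\le2r$. The nearest points on the two edges are within $4r$ of each other. By (6), their barycentric coordinates differ by at most $4r/\zeta$ in $\ell^1$. The edges must therefore share a vertex, and one of the following holds:

$$v'^+=v\ \text{ and }\ a_v(u)\ge0.99;\qquad\text{or}\qquad\big(v'=v^+\text{ or }v'^+=v^+\big)\ \text{ and }\ a_v(u)\le0.01 .\tag{7}$$

### C.2 THE NETWORK

Write $[\,\cdot\,]_0^1$ for clipping to $[0,1]$, and define

$$\chi_v=\big[(r+r^2-D_v)/r^2\big]_0^1,\qquad\vartheta_Q(u)=\big[\operatorname{dist}(u,Q^c)/r\big]_0^1 .$$

For sinks set $\chi_v=0$. The auxiliary vertex $x$ is excluded from all sums. Define the target

$$G=\sum_Q\Big(\vartheta_Q-\sum_v\chi_v\Big)_+q_Q+\sum_w\Big(\min\Big\{1,\sum_{v:\,v^+=w}\chi_v\Big\}-\chi_w\Big)_+q_w,$$

clipped coordinatewise to $[1/2,5/2]$.

For every non-sink $v$, including $x$, and $w=v^+$, we claim that

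$$G(u)=(1-\chi_w(u))\,q_w+\chi_w(u)\,q_{w^+}\qquad\text{whenever }D_v(u)\le r,\tag{8}$$

where the last term is absent if $w$ is a sink.

If $v\neq x$, then $\chi_v=1$, so the first sum in $G$ vanishes. By (7), any other nonzero $\chi$ belongs to a predecessor of $v$, a predecessor of $w$, or $w$ itself. The coefficients of $q_v$, $q_w$ and $q_{w^+}$ are then $0$, $1-\chi_w$ and $\chi_w$, and all others vanish. If $v=x$, then $w$ is the leaf of the cell $Q$ containing $x$. Here $\vartheta_Q=1$ and only $\chi_w$ can be nonzero, so (8) follows again.

Next we define the clock. Let $\psi$ equal $1$ on $[1/3,2/3]$, vanish outside $[1/3-r,2/3+r]$, and be linear in between. For each non-sink vertex of the original forest put $\phi_v=\min\{\chi_v,\psi(a_v)\}$. By (7), no other edge is within $2r$ of a point where $\phi_v>0$. Set

$$\tau_0=r^2\min_v\tau_v,\qquad\widetilde\tau_v=\frac{(1+C_1r)\,\tau_v}{\log2},\qquad\lambda=\log\tau_0+\sum_v\phi_v\log\frac{\widetilde\tau_v}{\tau_0},$$

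where $C_1$ is a large absolute constant. Then $\tau_0\le e^\lambda\le2T$.

Each $D_v$ is a maximum of boundedly many affine functions. Hence $G$ and $\lambda$ are computed exactly by a ReLU network with $O(N')$ weights.

Let $\operatorname{lg}$ be a ReLU network within $r^2/20$ of $y\mapsto\log(2y)$ on $[1/2,5/2]$. It needs $O(\log^2(1/r))$ weights. Indeed, a Taylor polynomial at $3/2$ of degree $O(\log(1/r))$ suffices, and it can be evaluated by Horner's rule. Each product of bounded numbers is approximated within $\xi$ using $O(\log(1/\xi))$ weights (Yarotsky, 2017, Proposition 3).

Finally set

$$\rho=\frac r{4T},\qquad\beta_\theta=-\lambda-\log\rho,\qquad(\alpha_\theta)_i=\beta_\theta+\operatorname{lg}(G_i).$$

Since $e^{-\beta_\theta}\le r/2$, substitution into (2) gives

$$f_\theta(u)=e^{-\lambda(u)}\big(G(u)-u+E(u)\big),\qquad|E|\le r^2/2 .\tag{9}$$

In particular, $[0,3]^{d'}$ is forward invariant. The holding times enter only through the output layer. Since $r\ge(\varepsilon\delta)^C$, the bounds on size and weights follow.

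### C.3 THE ROLLOUT

Change time by $dt/ds=e^{\lambda(u)}$. We analyze any solution of

$$\frac{du}{ds}=G(u)-u+E(s),\qquad|E(s)|\le r^2,\qquad u(0)=x.\tag{10}$$

Each $D_v$ is convex and $1$-Lipschitz, so almost everywhere

$$\frac{d}{ds}D_v(u)\le D_v(G(u))-D_v(u)+r^2 .\tag{11}$$

A *passage* along $I_v$ begins at a point with $D_v\le r$ and $a_v\ge0.99$. The initial state begins one along $I_x$. Put $w=v^+$ and measure $s$ from the start of the passage. By (7), $\chi_w=0$ initially.

*First stage.* This lasts until $D_w=r+r^2$, or forever if $w$ is a sink. At points with $D_v=r$ and $\chi_w=0$, equation (8) gives $G=q_w$. The right side of (11) is negative there, and by continuity also nearby. Thus $D_v\le r$ persists and $G=q_w$ throughout the stage. It follows that

$$D_v\le re^{-s}+r^2,\qquad|u-q_w|\le e^{-s}+r^2,\qquad\Big|\frac{da_v}{ds}+a_v\Big|\le r .\tag{12}$$

If $w$ is not a sink, the stage ends by $s=\log(1/r)$. At its end, (7) gives $a_v\le0.01$. Then (12) gives $e^{-s}\le1/8$, and so $D_v\le r/4$.

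*Second stage.* While $D_v\le r$, equation (8) gives $G\in I_w$. By (11), $D_w$ decreases at rate at least $r/2$ until it equals $r$. This takes at most $2r$ units of $s$. The speed is at most $C\varepsilon\le1/4$, so $D_v$ stays below $3r/4$ and the argument applies throughout. At the end $D_w=r$, and (7) gives $a_w\ge0.99$. The passage along $I_w$ begins.

By induction, the solution follows the path from $x$ through its leaf $Q$ and then along the forest path $v_0,v_1,\dots$ of $z_Q$.

*Timing.* During the passage along $I_v$, only $\phi_v$ can be nonzero, and only in the first stage. By (12), $\phi_v=1$ on an $s$-interval of length $\log2-O(r)$, and $\phi_v=0$ outside an interval of length $\log2+O(r)$. The rest of a finite passage takes physical time $O(\tau_0\log(1/r))\le Cr\min_v\tau_v$.

By the choice of $C_1$, a finite passage therefore lasts between $\tau_v$ and $(1+Cr)\tau_v$. The passage into a sink uses physical time at least $\tau_v$ by $s=\log(1/r)$. The two initial passages, along $I_x$ and $I_Q$, have no clock, and we count them as part of the passage along $I_{v_0}$. The passage along $I_{v_j}$ then starts at a time in $[T_j,(1+Cr)T_j]$.

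*Error.* Suppose $t\le T$ falls in that passage, and put $t'=\min(t,T_{j+1})$. Then $T_j\le t'\le t\le(1+Cr)t'$. By (3), Lemma 1(a) and (C),

$$|u-S_tx|\le|u-p_{v_j}|+|p_{v_j}-S_{t'}z_Q|+|S_{t'}z_Q-S_tz_Q|+|S_tz_Q-S_tx|\le C\varepsilon .$$

This proves (a). Time $T$ is reached by $s=CN'\log(1/r)$.

*Euler steps.* By (9), the step $\Delta t=he^{\lambda(u)}$ is an Euler step of length $h$ in $s$. The function $G$ has Lipschitz constant at most $\Gamma=CN'^2/r^2$. Take $h=r^2/(8\Gamma+8)$. The Euler polygon stays in $[0,3]^{d'}$, has speed at most $4$, and satisfies (10).

Evaluating $\lambda$ at the left endpoint of each step changes the lengths of the clock intervals by $O(h)$. The timing and error estimates are therefore unchanged. The number of steps is at most $CN'\log(1/r)/h\le(\varepsilon\delta)^{-C}$, which proves (b). ∎

The forests of Lemma 3 have $\min_v\tau_v\ge c\eta^2T/\kappa$. This gives Theorem 1(c).

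## D ANALYSIS OF TRAINING

### D.1 RANDOM SNAPSHOTS

We prove the upper bound in Theorem 2. Let $\mathcal G$ be the set of forests on $Z$ with at most $N=N_\varepsilon$ vertices that are $\varepsilon$-accurate for some member of $\mathcal F$. Restrict the holding times to differences of numbers in $\{0\}\cup\{T(1+\eta/(ML))^{-j}:j\ge0\}$, so that $\mathcal G$ is countable. By Lemma 3, $\mathcal G$ contains a forest $g_0$ that is $\varepsilon$-accurate for the true flow $g(x,t)=S_tx$.

There are at most $e^{CN\log N}$ choices of positions, successors and entry vertices. Given these, the predictions at $2n$ points are determined by the signs of at most $2nN$ affine functions of the holding times. In $N$ variables, these have at most $(4nN+1)^N$ sign patterns. So $\mathcal G$ has at most $e^{\mathcal H}$ restrictions to any $2n$ points, where

$$\mathcal H=CN\log(nN).$$

This count holds for holding times of any magnitude, which is why $\kappa$ does not appear.

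Let $\widehat g$ minimize the squared error over $\mathcal G$. Use the Euclidean norm on the vector of all predictions at the sample points. Let $\xi$ be the noise vector and $\Delta=\widehat g-g_0$. Minimality gives

$$\tfrac14\|\Delta\|^2\le\Big(2\langle\xi,\Delta\rangle-\tfrac14\|\Delta\|^2\Big)+2\|g-g_0\|^2 .$$

For each fixed $\Delta$, the bracket $X$ satisfies $\mathbb E\,e^{X/(8\sigma^2)}=1$. Its maximum over $e^{\mathcal H}$ vectors has expectation at most $8\sigma^2\mathcal H$. Hence the expected empirical risk of $\widehat g$ is at most $C(\varepsilon^2+\mathcal H/n)$.

To pass to $\nu$, consider the losses $l=|g'-g|^2\in[0,1]$ for $g'\in\mathcal G$. Let $l_i$ and $l_i'$ be their values on the sample and on an independent copy, and let $\omega_i$ be independent random signs. By symmetrization,

$$\mathbb E\sup_{\mathcal G}\Big(\int l\,d\nu-\frac3n\sum_il_i\Big)\le\frac1n\,\mathbb E\sup_{\mathcal G}\sum_i\big[2\omega_i(l_i'-l_i)-(l_i'+l_i)\big]\le\frac{2\mathcal H}n .$$

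The last step holds because each summand $Y$ satisfies

$$\mathbb E_\omega e^{Y/2}\le e^{(l_i'-l_i)^2/2-(l_i'+l_i)/2}\le1 .$$

So the risk of $\widehat g$ is at most $C(\varepsilon^2+\mathcal H/n)$.

By the definition of $\mathcal G$, the forest $\widehat g$ is $\varepsilon$-accurate for some member of $\mathcal F$. Apply Lemma 4 with $\delta=\varepsilon^2$. The resulting rollouts are bounded, and their mean squared distance from $\widehat g$ is at most $C\varepsilon^2$. Taking $\varepsilon=(n^{-1}\log^{d+3}n)^{1/(d+2)}$ proves the bound. ∎

### D.2 CHOSEN EXPERIMENTS

We prove Theorem 3(a) and (b). Each vertex in Lemma 3 is described by a position, a successor and two indices in $\mathcal T$. By (5) this takes $O(\Lambda)$ bits. The entry vertices take $O(|Z|\log N_\varepsilon)$ more, which proves (a).

For (b), run the procedure of Lemma 3 and abort if it exceeds its vertex bound or its budget of $q=CN_\varepsilon\Lambda$ requests. Answer each new request by averaging $\lceil C\eta^{-2}\log q\rceil$ experiments, and reuse the answer if the request recurs. Each average has error above $\eta$ with probability at most $1/(8q)$.

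Imagine that all averages are drawn in advance, independently of the hubs. Compare the run with one in which every inaccurate average is replaced by the exact value. Lemma 3 applies to the second run. The two runs agree unless one of the first $q$ new requests is answered inaccurately, which has probability at most $1/8$. The algorithm therefore succeeds with probability at least $3/4$.

Multiplying $q$ by the cost of one average gives the stated count. Times in $\mathcal T$ are computed from their indices when needed, so the number of operations is polynomial in this count. Lemma 4 gives the network. ∎

### D.3 LOWER BOUNDS

Translate $K$ to $[0,1]^d$. Let $m$ be a positive integer, $b=1/(2m)$ and $P=m^d$. Both families below move only the first coordinate, and monotonically, so they satisfy (V) with $L=1$.

**A nonstiff family.** Let $c_1,\dots,c_P$ be the centers of the cubes of side $1/m$ that tile $K$. For $\omega\in\{0,1\}^P$ put

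$$f_\omega(x)=\frac{e_1}{2T}\sum_i\omega_i\,(b-|x-c_i|)_+ .$$

These fields have $\kappa(f_\omega)\le1/2$ and satisfy (C) with $M=e^{1/2}<2$. Each small cube is invariant, and its flow depends only on its own $\omega_i$. No point moves more than $b/2$. If $\omega_i=1$, every point within $b/4$ of $c_i$ moves at least $b/4$ by time $T$.

Let $\nu$ be uniform on $K\times\{T\}$. Changing one $\omega_i$ changes the law of the data by Kullback–Leibler divergence at most $nb^2/(8\sigma^2P)$. It changes the flow by at least $cb^2/P$ in squared $L^2(\nu)$ distance, on the $i$th cube only. Choose $m$ of order $n^{1/(d+2)}$ so that the divergence is at most $1$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives risk at least $cb^2$. This completes Theorem 2.

**A stiff family.** Write $x=(y,x')$. Tile the range of $x'$ by $m^{d-1}$ cubes with centers $c_i'$, and let $h_i(x')=(b-|x'-c_i'|)_+$. For $d=1$ there is one such function, the constant $b$.

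Number the pairs $(l,i)$, with $0\le l<m$ and $1\le i\le m^{d-1}$, lexicographically by $k=1,\dots,P$. Put

$$\gamma_0=0,\qquad\gamma_k=lb+\sum_{i'\le i}h_{i'} .$$

These functions are $1$-Lipschitz and at most $1/2$. Moreover $0\le\gamma_k-\gamma_{k-1}\le b$, with equality on the right at $c_i'$.

Let $\Omega=4/b^2$ and let $R$ be a positive integer. Choose $j_k\in\{kR+1,\dots,kR+R\}$ for each $0\le k<P$, and put $j_P=PR+1$. Each of the $R^P$ choices defines

$$\Theta(y,x')=-\log(1-y)+\sum_{k=0}^P\Omega^{j_k}\big(y-\gamma_k(x')\big)_+^2,\qquad f=\frac{e_1}{\partial_y\Theta},$$

with $f=0$ for $y\ge1$. We use the horizon $\Omega^{PR}$, which a rescaling of time turns into $T$. Along trajectories, $\Theta$ increases at unit speed.

If $|x'-\widetilde x'|\le\Delta$, then $f_1(y+\Delta,\widetilde x')\le f_1(y,x')$. So $y(t)+\Delta$ is a supersolution at $\widetilde x'$, and scalar comparison gives (C) with $M=1$. Also,

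$$f_1=\frac{1-y}{1+(1-y)W},\qquad W=2\sum_k\Omega^{j_k}(y-\gamma_k)_+ .$$

Hence $\operatorname{Lip}f\le1+\operatorname{Lip}W\le9\,\Omega^{PR+1}$, and $\kappa(f)\le\Omega^{4PR}$.

For an integer $0\le j\le PR$, let $k(j)$ be the least $k$ with $j_k>j$. Write $\overline y_k=\max\{y(0),\gamma_k(x')\}$. We claim that

$$\overline y_{k(j)}\le y(\Omega^j)\le\overline y_{k(j)}+b/2 .\tag{13}$$

Put $k=k(j)$. Reaching $\overline y_k$ takes time at most $\log2+\frac14\sum_{i<k}\Omega^{j_i}\le\Omega^j$. Advancing a further $b/2$ takes time at least $\Omega^{j_k}b^2/4\ge\Omega^j$. This proves (13).

Two distinct choices have $j_k<j_k'$ for some $k<P$, after exchanging them if necessary. At $j=j_k$, their values of $k(j)$ are $k+1$ and $k$. Start at $y=0$, at the center where $\gamma_{k+1}-\gamma_k=b$. By (13), the two flows differ there by at least $b/2$.

On the other hand, every choice has $k(j)\in\{\lfloor j/R\rfloor,\lfloor j/R\rfloor+1\}$. By (13) and the monotonicity of $y$, any two flows differ by at most $5b/2$ at all initial states and times.

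**Proof of Theorem 3(c).** Take $m=\lfloor1/(17\varepsilon)\rfloor$. Within either family, any two flows differ by more than $2\varepsilon$ from one of finitely many fixed initial states, and by at most $C\varepsilon$ everywhere.

A family of $\mathcal N$ such flows needs $\log_2\mathcal N$ bits. Each experiment, even an adaptive one, adds at most $C\varepsilon^2$ to the Kullback–Leibler divergence between any two of them. Fano's inequality (Tsybakov, 2009, Chapter 2) shows that success with probability $3/4$ requires $c\varepsilon^{-2}\log\mathcal N$ experiments.

If $\log\kappa<\varepsilon^{-3d}$, then $\Lambda\le C\log(1/\varepsilon)$. The nonstiff family has $\log\mathcal N\ge c\varepsilon^{-d}$, which suffices.

Otherwise use the stiff family with $R=\lfloor\log\kappa/(4P\log\Omega)\rfloor$. For small $\varepsilon$ we have $R\ge(\log\kappa)^{1/2}$. Thus $\log\mathcal N=P\log R\ge c\varepsilon^{-d}\log\log\kappa\ge c\varepsilon^{-d}\Lambda$. ∎

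**Proof of Theorem 3(d).** Consider $f_j(x)=-2^jx/T$ for $0\le j\le j_*=\lfloor\log_2\kappa\rfloor$. These fields lie in $\mathcal F_\kappa$, and consecutive flows differ by $1/4$ in the uniform norm.

At any fixed $(x,t)$, the differences between consecutive flows have one sign and sum to at most $1$ in each coordinate. Their squared Euclidean norms therefore sum to at most $d$. For $n$ experiments fixed in advance, some consecutive pair has divergence at most $nd/(2\sigma^2j_*)$. Distinguishing this pair with probability $3/4$ requires divergence at least $1/2$, by Pinsker's inequality. Hence $n\ge\sigma^2j_*/d$. ∎

### D.4 IDENTIFYING FAST MODES

We prove Corollary 1. Predict from $x_*\pm\sqrt\varepsilon\,e_j$, choosing each sign so that the point lies in $K$. Subtract $x_*$ and divide by $\pm\sqrt\varepsilon$. By (4), these columns form a matrix $\widehat A(t)$ within $C\sqrt\varepsilon$ of $e^{tJ_*}$, for all $t\le T$. Applying (4) at $x_*\pm e_j/2$ also gives $\|e^{tJ_*}\|\le C$.

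The eigenvalues of two $d\times d$ matrices $X,Y$ can be paired within distance

$$4(\|X\|+\|Y\|)^{1-1/d}\|X-Y\|^{1/d}$$

in the spectral norm (Bhatia, 1997, Theorem VIII.1.5). Hence the $i$th largest eigenvalue modulus of $\widehat A(t)$ is within $C\varepsilon^{1/(2d)}$ of $e^{-a_it}$.

Let $\widehat t_i$ be the infimum of the times at which this modulus is at most $1/2$. If $a_i\ge1/T$, such times exist in $[0,T]$, and $a_i\widehat t_i=\log2+O(\varepsilon^{1/(2d)})$. The estimate $\widehat a_i=(\log2)/\widehat t_i$ has the stated relative error. ∎
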